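\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathbb{F}}
\def\N{\mathcal{N}}
\def\Sym{\mathrm{Sym}}
\def\tr{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\spn}[1]{\left\|#1\right\|_{\mathrm{sp}}}

\title{Conditional Linear Regression without Anti-Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In conditional linear regression, a linear model fits only the part of a population that satisfies an unknown $k$-DNF. Juba and Liang proposed to handle terms with heterogeneous covariances by using hypercontractivity in place of the anti-concentration that list-decodable regression requires. We show that a predictor accurate to within a constant times the noise level can be found in this way in quasi-polynomial time. For any fixed fraction of inliers in $d$ dimensions, the running time is $d^{O(\log^5 d)}$. The algorithm needs a well-conditioned covariance on the condition as a whole, and spectral certificates that a constant number of moments grow at a subexponential rate. It assumes nothing about individual terms or outliers, and only a second moment of the noise. We also show that hypercontractivity of a fixed order cannot give polynomial time under the Exponential Time Hypothesis, even with no noise, a constant fraction of inliers, and quadratic forms of bounded variance.
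\end{abstract}

\section{\uppercase{Introduction}}

A linear model that predicts poorly on a whole population may predict well on a segment of it. \cite{J17} introduced the task of finding such a segment, described by a $k$-DNF over Boolean attributes, together with its model. When the model is sparse, the task can be solved by enumerating candidate models \citep{J17,hjlw19}. For dense models, \cite{CJLLR20} gave an algorithm that requires the terms of the unknown condition to have nearly equal covariances.

\cite{JL21} set out to remove that requirement. Without it, a term may consist of copies of one point, so the task is essentially list-decodable regression: fit a $\mu$ fraction of the data while the rest is arbitrary. Accurate algorithms for that problem assume \emph{anti-concentration}, which says that every thin slab around a hyperplane through the origin holds much less than a $\mu$ fraction of the inliers. The assumption fails for binary and categorical features. Juba and Liang proposed to replace it with hypercontractivity, which is only an upper bound on moments.

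Their main theorem follows \cite{BK21} and recovers the projection onto the data subspace with Frobenius error $O(1/\mu)$. As Bakshi and Kothari point out, such an error says nothing about a regression vector: any two projections onto hyperplanes are within $\sqrt2$ of each other. Juba and Liang argue further that the error vanishes as the terms receive more examples, with a list of length $O(1/\mu)$. We do not rely on that argument. Theorem~\ref{lower} below shows that second moments of quadratic forms, which are what their hypercontractivity constraints control, cannot support such a conclusion.

The difficulty is that without anti-concentration the predictor is not identifiable. Many different predictors can fit heavily overlapping subsets of the data \citep{kkk19}. This blocks the usual sum-of-squares approach, but it need not block conditional regression, where any good predictor will do and a long list can be searched afterwards. The question is whether moment bounds alone limit the number of good predictors and allow us to find them.

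\subsection{Our Contribution}

We show that they do. Fix $\mu>0$. Suppose the inlier covariates have a well-conditioned second moment matrix, and their moments up to a constant order have subexponential growth, certified by the operator norm of a matrix. In time $d^{O(\log^5d)}$ we list \emph{every} predictor that fits such a set of inliers, to within a constant times its root mean squared error (Theorem~\ref{main}). The running time is logarithmic in the inverse noise level. To our knowledge, no published algorithm improves on time exponential in $d$ under these hypotheses. As a consequence we solve conditional linear regression with arbitrary covariances on the terms. For a condition with $t$ terms we obtain nearly full coverage and $O(t)$ times the target loss (Theorem~\ref{clr}).

The proof replaces identifiability with a local property. Each good predictor lies near a real zero of a polynomial system that we compute from the data, and the Jacobian at that zero is well conditioned. We prove that a system of bounded operator norm has only quasi-polynomially many such zeros, and that they can all be found (Theorem~\ref{zeros}). B\'ezout's bound for the same count is exponential.

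We also prove lower bounds (Theorem~\ref{lower}). With $\mu=1/6$, no noise, bounded variance of quadratic forms, and certified moments of any fixed order, there can be $d^{\Omega(\log d)}$ well-separated solutions. On similar instances, the Exponential Time Hypothesis (ETH) excludes polynomial time for any approximation factor on the loss and any constant approximation factor on the coverage. The two results do not meet exactly, because the moments of the hard instances grow faster than our algorithm permits. We return to this in Section~\ref{discussion}.

\subsection{Related Work}

List-decodable estimation was developed by \cite{CSV17}. The regression algorithms of \cite{kkk19} and \cite{RY20} assume certifiable anti-concentration, as do the high-accuracy algorithms of \cite{BK21} and \cite{IK22}. \cite{BKRTV24} extend those certificates to more anti-concentrated distributions. Karmalkar et al.\ also handle the hypercube when the regression vector is Boolean, and show that lists of length $d$ can be necessary without anti-concentration. The statistical query bound of \cite{DKPPS21} indicates that the exponent must depend on $\mu$ even for Gaussians. In the batch setting \citep{DJKS23,DKKLP25}, all good batches come from one distribution, which corresponds to homogeneous terms. Alternately refining and pruning a list, as we do, also appears in \cite{CSV17} and \cite{DKKLP25}.

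The spectral norm of a polynomial was used by \cite{BKS14}. For quadratic systems of bounded norm, \cite{BKS17} find an approximate solution in time $\exp(\tilde O(\sqrt d))$. They assume no conditioning, but their solution need not be near any given exact one. Our use of large tensor powers with a matrix Khintchine inequality is related to the bounds of \cite{KM24} for locally correctable codes. The step that appends a tensor factor and projects is modeled on the cloning map of \cite{W98}. To analyze it we borrow the expansion around a condensate from Bogoliubov theory \citep{LNSS15} and the exponential weights of \cite{CT73}. We prove the dimension-free estimates that we need. The lower bound uses the known connection between moments of quadratic phases and self-dual codes \citep{NRS01}.

\section{\uppercase{Preliminaries}}

An example is a triple $(x,y,z)\in\{0,1\}^n\times\R^d\times\R$ of attributes, covariates and response, with $d\ge3$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\E_i$ for the average over $i\in[N]$. We count arithmetic operations, and treat semidefinite programming and eigendecomposition as polynomial-time primitives.

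\begin{definition}[Conditional Linear Regression]
We are given examples from a distribution for which some $k$-DNF $c^*$ and some $v^*\in\R^d$ satisfy $\Pr[c^*]\ge\mu$ and $\E[(z-\ip{v^*}{y})^2\mid c^*]\le\epsilon$. The task is to find a $k$-DNF and a predictor that meet both bounds approximately.
\end{definition}

\begin{definition}[Spectral Hypercontractivity]
For a homogeneous polynomial $P$ of degree $2j$, let $\spn P$ be the least $\|M\|$ over symmetric matrices $M$ with $P(u)=(u^{\otimes j})^\top Mu^{\otimes j}$. A random vector $y$ is \emph{spectrally $(C,h)$-hypercontractive} if
\[\spn{\E\ip yu^{2j}}\le(Cj)^{2j}\qquad\text{for }1\le j\le h.\]
\end{definition}

We always take $C\ge1$ and $h\ge2$. The norm $\spn\cdot$ is computed by a semidefinite program. It is submultiplicative, it is at most the Frobenius norm of any coefficient tensor, and a linear substitution of norm $a$ multiplies it by at most $a^{2j}$. Since $\spn P\|u\|^{2j}-P(u)$ is a sum of squares, a spectral certificate is a particular kind of sum-of-squares certificate.

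\begin{lemma}[Product Distributions]
Suppose $y$ has independent coordinates, $\|\E y\|\le C$, and every coordinate has $r$th cumulant at most $C^rr!$ in absolute value for all $r\ge2$. Then $y$ is spectrally $(4C,h)$-hypercontractive for every $h$.
\end{lemma}

\begin{proof}
The polynomial $\E\ip yu^{2j}$ is a sum over partitions of $[2j]$. A block of size $r$ contributes the factor $\sum_i\kappa_{r,i}u_i^r$, where $\kappa_{r,i}$ is the $r$th cumulant of the $i$th coordinate. This factor equals $(u^{\otimes a})^\top Mu^{\otimes(r-a)}$ with $\|M\|\le C^rr!$, for both $a=\lfloor r/2\rfloor$ and $a=\lceil r/2\rceil$. The number of odd blocks is even, so we can balance the two sides and take the tensor product. The sum over partitions of the product of the factorials of the block sizes is at most $2^{2j}(2j)!\le(4j)^{2j}$.
\end{proof}

This covers Gaussians, the hypercube, and all centered products of subexponential variables, with or without a constant coordinate for the intercept. The property passes to mixtures and to bounded linear images, which may be singular. It depends on only $2h$ moments, so it also holds for $2h$-wise independent bits, which need only polynomial support.

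\begin{definition}[Bounded Systems and Regular Zeros]
A map $R:\R^D\to\R^M$ is an \emph{$h$-bounded system} if
\[R(u)=\big((u^{\otimes p})^\top\otimes I_M\big)\,A\,u^{\otimes q},\]
where $p+q\le h$, $M\le D^h$, and $A:(\R^D)^{\otimes q}\to(\R^D)^{\otimes p}\otimes\R^M$ has $\|A\|\le1$. A unit vector $v$ is a \emph{$\kappa$-regular zero} if $R(v)=0$ and the Jacobian satisfies $\|R'(v)e\|\ge\|e\|/\kappa$ for all real $e\perp v$.
\end{definition}

\section{\uppercase{Results}}

\subsection{Preprocessing}

We set the Boolean attributes aside until Section~\ref{dnf} and work with an arbitrary data set $(y_i,z_i)_{i\in[N]}$. Constants, including those in $O(\cdot)$, may depend on $\mu$ and $C$.

\begin{definition}[Reformulation of the Problem]
A vector $v$ is \emph{$\sigma$-feasible}, with parameters $(\mu,C,h)$, if there are weights $0\le w_i\le\bar w_i\le1$ such that
\begin{align}
\E_i\,w_iy_iy_i^\top&\succeq\mu I,\label{F1}\\
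\spn{\E_i\,\bar w_i\ip{y_i}u^{2j}}&\le(Cj)^{2j}\qquad(1\le j\le h),\label{F2}\\
\E_i\,w_i(z_i-\ip v{y_i})^2&\le\sigma^2.\label{F3}
\end{align}
\end{definition}

Here $w$ indicates the inliers and $\bar w$ indicates any hypercontractive set that contains them. Whether a given $v$ is $\sigma$-feasible is decided by a semidefinite program.

\subsection{Main algorithm: listing the feasible predictors}

\begin{theorem}\label{main}
For every $\mu\in(0,1]$ and $C\ge1$ there are $h$ and $K$ with the following property. Given any data set and $0<\sigma\le B$, Algorithm~\ref{alg} runs in time $\mathrm{poly}(N,\log(2B/\sigma))\cdot d^{K\log^5d}$ and outputs at most $d^{K\log^5d}$ vectors. With probability at least $0.99$, every $\sigma$-feasible $v$ with $\|v\|\le B$ is within distance $K\sigma$ of one of them.
\end{theorem}

The algorithm rests on the following theorem, proved in Appendix~\ref{zerosproof}.

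\begin{theorem}[Listing Regular Zeros]\label{zeros}
Fix $h,\kappa\ge1$ and $\tau\in(0,1)$. Given the matrix $A$ of an $h$-bounded system in $D\ge3$ variables and $\delta\le1/2$, in time $D^{O(\log^5D)}\log(1/\delta)$ we can compute a list that, with probability $1-\delta$, contains a vector within $\tau$ of every $\kappa$-regular zero. The implied constant depends only on $h,\kappa,\tau$.
\end{theorem}

The idea is to impose the equations on $\ell$ tensor copies of the unknown. Suppose $\ell-1$ copies are close to a regular zero $v$, and we append one more factor. If that factor is $v$, the equations still hold. If it is a typical direction orthogonal to $v$, the Jacobian detects it. For polylogarithmic $\ell$, a spectral filter rejects the wrong directions so strongly that all $D-1$ of them together contribute less than $v$ does. This places every regular zero near a multiple of a point in an explicit convex set of polylogarithmic Gaussian width. Such a set can be searched by projecting random points onto it.

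To build a bounded system from the data, we use the program in Figure~\ref{program}. Its unknowns are two nonnegative measures $\nu_1,\nu_2$ on pairs $(i,b)\in[N]\times\R$, where $b$ is a corrected response for example $i$.

\begin{figure}[ht]
\[
\begin{aligned}
\text{maximize}\quad&\E_i\ln(\alpha+w_i'),\quad\text{where }w_i'=N\nu_1(\{i\}\times\R)\text{ and }\nu=\nu_1+\nu_2,\\
\text{subject to}\quad&\nu(\{i\}\times\R)\le1/N\qquad(i\in[N]),\\
&\textstyle\int(b-z_i)^2\,d\nu_1\le\rho^2,\\
&\textstyle\spn{\int(bu_0-\ip{y_i}u)^{2j}\,d\nu}\le(2Cj)^{2j}\qquad(1\le j\le h).
\end{aligned}
\]
\caption{The convex program. The polynomials are in the variables $(u_0,u)$.}\label{program}
\end{figure}

The parts of the program have the following roles.
\begin{enumerate}
\item The objective makes one solution cover most of the inliers of every feasible predictor.
\item The first constraint uses each example at most once.
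\item The second keeps the corrections in $\nu_1$ small. The measure $\nu_2$ only completes the hypercontractive set.
\item The third bounds the polynomial system that we build from $\nu$.
\end{enumerate}
By Lemma~\ref{hankel}, this is a concave maximization under semidefinite constraints on the moments of $b$. The next two lemmas are proved in Appendix~\ref{analysis}.

\begin{lemma}[Refinement]\label{refine}
For every $\tau\in(0,1)$ there are $\rho(\tau)>0$ and $h(\tau)$ such that the following holds when $h\ge h(\tau)$. Given $\bar v$, $\Delta>0$ and $\delta\le 1/2$, we can compute $d^{O_\tau(\log^5d)}\log(1/\delta)$ vectors, in time $\mathrm{poly}(N)$ times a bound of the same form. With probability $1-\delta$, every $\rho(\tau)\Delta$-feasible $v$ with $\|v-\bar v\|\le\Delta$ is within $\tau\Delta$ of one of them.
\end{lemma}

Repeated refinement alone would multiply the length of the list at every scale. The next bound does not depend on the number of scales.

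\begin{lemma}[Packing]\label{packing}
There is $\rho_0\in(0,1)$ such that, for $h\ge h(1/10)$ and every $\sigma>0$, any set of $\sigma$-feasible vectors with pairwise distances at least $\sigma/\rho_0$ has size $d^{O(\log^5d)}$.
\end{lemma}

\begin{algorithm}[ht]
\caption{}\label{alg}
{\bf Input:} Data $(y_i,z_i)_{i\in[N]}$, noise level $\sigma$, radius $B$.\\
{\bf Output:} A list $\mathcal L$ of predictors.\\
{\bf Operation:} Set $\tau=\rho_0/(8C)$, $\mathcal L=\{0\}$, $\Delta=B$. While $\sigma\le\min\{\rho(\tau),C\tau\}\Delta$:
\begin{enumerate}
\item Apply Lemma~\ref{refine} to each $\bar v\in\mathcal L$, and replace $\mathcal L$ by the union of the outputs.
\item Delete the vectors that are not $2C\tau\Delta$-feasible.
\item Keep a maximal subset with pairwise distances at least $\Delta/4$. Then halve $\Delta$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{main}]
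Take $h=\max\{h(\tau),h(1/10)\}$. We show by induction that every $\sigma$-feasible $v$ with $\|v\|\le B$ is within $\Delta$ of $\mathcal L$. This holds initially. After step 1, some $v'\in\mathcal L$ is within $\tau\Delta$ of $v$. By \eqref{F2} with $j=1$, the weights of $v$ show that $v'$ is $(\sigma+C\tau\Delta)$-feasible, so $v'$ survives step 2. After step 3, the distance from $v$ to $\mathcal L$ is at most $\tau\Delta+\Delta/4\le\Delta/2$.

The loop ends after $O(\log(2B/\sigma))$ rounds with $\Delta=O(\sigma)$. Since $\Delta/4=2C\tau\Delta/\rho_0$, Lemma~\ref{packing} bounds $|\mathcal L|$ at the end of every round. This bounds the number of calls to Lemma~\ref{refine}, and we take $\delta$ small enough for a union bound over them.
\end{proof}

\subsection{Obtaining a $k$-DNF Condition}\label{dnf}

We finish with a greedy covering step, as in \cite{CJLLR20}. The bounds on $y$ and $z$ below are used only to pass between the sample and the distribution.

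\begin{theorem}\label{clr}
For every $\mu\in(0,1]$ and $C\ge1$ there are $h$ and $K$ with the following property. Suppose $\|y\|,|z|\le B$ almost surely, and a $t$-term $k$-DNF $c^*$ and a vector $v^*$ with $\|v^*\|\le B$ satisfy
\[\Pr[c^*]\ge\mu,\qquad\E[(z-\ip{v^*}y)^2\mid c^*]\le\epsilon,\qquad\E[yy^\top\mid c^*]\succeq I.\]
Suppose $y$ is spectrally $(C,h)$-hypercontractive conditioned on some event that contains $c^*$, such as $c^*$ itself or the whole population. Then for $\gamma\in(0,1/2]$, using $N=\mathrm{poly}(d,n^k,B,1/\epsilon,1/\gamma)$ examples and time $\mathrm{poly}(N)\,d^{K\log^5d}$, we can find with probability $0.9$ a $k$-DNF $\hat c$ and a vector $\hat v$ with
\[\Pr[\hat c]\ge(1-\gamma)\mu,\qquad\E[(z-\ip{\hat v}y)^2\mid\hat c]\le Kt\log(1/\gamma)\,\epsilon.\]
\end{theorem}

\begin{proof}
Let $w$ indicate $c^*$ and let $\bar w$ indicate the larger event. By Hoeffding's inequality, with high probability the empirical tensors in \eqref{F1} and \eqref{F2} are within $\mu/2$ of their expectations in Frobenius norm, and the left side of \eqref{F3} is at most $2\epsilon$. So $v^*$ is $\sqrt{2\epsilon}$-feasible with parameters $(\mu/2,2C,h)$. Apply Theorem~\ref{main} and project the list onto the ball of radius $B$. Some listed $v'$ is within $O(\sqrt\epsilon)$ of $v^*$, so $\E[c^*(x)(z-\ip{v'}y)^2]\le\epsilon'$ for a known $\epsilon'=O(\epsilon)$.

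Draw a fresh sample. With high probability it estimates $\E[T(x)(z-\ip vy)^2]$ to within $\epsilon'$ for all terms $T$ and listed $v$, and the probability of every $k$-DNF to within $\gamma\mu/4$. For each $v$, keep the terms whose estimate is at most $2\epsilon'$. Choose up to $\lceil t\ln(4/\gamma)\rceil$ of them, each time covering as many new examples as possible. Output the pair with the largest empirical coverage.

For $v'$, all terms of $c^*$ are kept. Each choice then reduces the gap to the empirical coverage of $c^*$ by a factor $1-1/t$. So the output has empirical coverage at least $(1-\gamma/4)^2\mu$ and true coverage at least $(1-\gamma)\mu$. Each of its terms contributes at most $3\epsilon'$ to $\E[\hat c(x)(z-\ip{\hat v}y)^2]$. Dividing by the coverage gives the bound.
\end{proof}

\subsection{Limits of Hypercontractivity}

Say that $y$ has \emph{bounded variance} if $\mathrm{Var}(y^\top Qy)\le30\|Q\|_F^2$ for all $Q$. This inequality is quadratic in $Q$, so it has a degree-2 sum-of-squares proof whenever it is true. In the next theorem, proved in Appendix~\ref{lowerproof}, each distribution is uniform on a data set of size $N=d^{O(1)}$, and its covariates satisfy
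\begin{equation}\label{lognormal}
\spn{\E\ip yu^{2j}}\le2^{3j^2}\qquad(1\le j\le h).
\end{equation}
Conditioned on any event of probability at least $\mu$, the same moment bounds have sum-of-squares proofs with an extra factor $1/\mu$.

\begin{theorem}\label{lower}
Fix any $h\ge2$.
\begin{enumerate}
\item[(a)] For infinitely many $d$ there is such a distribution together with $d^{\Omega(\log d)}$ unit vectors at pairwise distances at least $1$. Each vector has zero loss on a $1$-DNF of probability at least $1/6$, on which $y$ has mean zero, identity covariance, and bounded variance.
\item[(b)] For every $\gamma>0$ there is $\mu>0$, independent of $h$, such that under ETH no algorithm running in time $N^{O((\log N)^a)}$ with $a<1$ distinguishes these two cases.
\begin{itemize}
\item Some unit vector has zero loss on a $1$-DNF of probability at least $\mu$, on which $y$ has mean zero, covariance between $I$ and $2I$, and bounded variance.
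\item Every vector has loss $\Omega(1/d)$ on every condition of probability at least $\gamma\mu$.
\end{itemize}
For randomized algorithms the same holds under randomized ETH.
\end{enumerate}
\end{theorem}

\section{\uppercase{Discussion and Future Directions}}\label{discussion}

Neither homogeneous covariances nor anti-concentration is needed for conditional linear regression in quasi-polynomial time. The hard instances satisfy the hypotheses of Theorem~\ref{clr} at order $h$ with $C=2^{O(h)}$. So under ETH there is no polynomial-time version of that theorem in which $h$ is independent of $C$. We have not determined whether polynomial time is possible when $h$ may depend on $C$, as it does here. We also do not know whether quasi-polynomial time suffices under the faster growth in \eqref{lognormal}.

A polynomial bound cannot come from improving Theorem~\ref{zeros} alone. Index the coordinates by $\F_2^s$, so $D=2^s$. Let $\Pi$ be the permutation of quadruples that replaces each entry by the sum of the other three, and put $R(u)=\frac12(I-\Pi)u^{\otimes4}$. A quadruple and its image form an affine 3-cube, so $(-1)^f/\sqrt D$ is a zero for every quadratic $f$. The eight vertices of a random cube are pairwise independent, so $\|R'(v)e\|^2=2\|e\|^2$ for $e\perp v$ at each such zero. This gives $D^{\Omega(\log D)}$ regular zeros.

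The constants $h$ and $K$ grow very quickly with $1/\mu$, and the algorithm is not practical. It would also be interesting to allow general sum-of-squares certificates, and an unknown ill-conditioned covariance on the condition as a whole.

\appendix

\section{Standard Tools}

\begin{lemma}[Univariate Moments. See Fact 3.2 in \cite{BKS17}]\label{hankel}
If the matrix $(m_{i+j})_{0\le i,j\le h+1}$ is positive semidefinite, then $m_0,\dots,m_{2h+1}$ are the moments of a nonnegative measure on $\R$.
\end{lemma}

\begin{lemma}[Bernstein's Weighted Approximation. See \cite{L07}]\label{bernstein}
For every continuous compactly supported $f$ and all $a,\varepsilon>0$, some polynomial $p$ satisfies $|p(s)-f(s)|\le\varepsilon\cosh(as)$ for all $s\in\R$.
\end{lemma}

\begin{lemma}[Matrix Gaussian Series. Theorem 4.1.1 in \cite{T15}]\label{khintchine}
Let $S_i$ be matrices with at most $\Lambda$ rows and columns, with $\sum_iS_iS_i^\top\preceq I$ and $\sum_iS_i^\top S_i\preceq I$. For independent standard Gaussians $g_i$, we have $\E\|\sum_ig_iS_i\|\le\sqrt{2\ln(2\Lambda)}$.
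\end{lemma}

\begin{lemma}[Smooth Cutoffs. A consequence of \cite{I34}]\label{cutoff}
For $0<a<b$ there is a smooth even $f:\R\to[0,1]$ that equals $1$ on $[-a,a]$, vanishes outside $(-b,b)$, and has Fourier transform $|\hat f(s)|\le Ke^{-|s|^{4/5}/K}$ for some $K=K(a,b)$.
\end{lemma}

\begin{lemma}[Gap 3SAT. \cite{IPZ01,D07}]\label{pcp}
There is $\varepsilon_0>0$ such that, under ETH and for every $a<1$, no algorithm running in time $2^{O(S^a)}$ distinguishes satisfiable 3CNFs with $S$ clauses from those in which every assignment violates an $\varepsilon_0$ fraction of the clauses. Each clause may be assumed to have three distinct variables.
\end{lemma}

\section{Analysis of Algorithm 1}\label{analysis}

\begin{proof}[Proof of Lemma~\ref{refine}]
Replacing $z_i$ by $(z_i-\ip{\bar v}{y_i})/\Delta$, we may assume $\bar v=0$ and $\Delta=1$. Fix a smooth odd function $\theta$ with $\theta(s)=s$ on $[-1,1]$ and $\theta=0$ outside $[-2,2]$, and put $\theta_\eta(s)=\eta\theta(s/\eta)$. Let $K_1\ge1$ be the constant in \eqref{field} below, which depends only on $C$ and $\theta$. Set
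\[\alpha=\frac{\mu^2}{320C^4},\qquad\lambda=\frac{\alpha\mu}2,\qquad\tau'=\min\Big\{\frac\tau2,\frac\lambda{4K_1}\Big\},\qquad\beta=\frac{\lambda\tau'}{16K_1}.\]
The \emph{scales} are the numbers $\eta=(\beta/2)^l$ for $1\le l\le\lceil\beta^{-2}\rceil$. Choose $\rho$ so that $4\rho^2(1+1/\alpha)\le\alpha(\beta\eta)^2$ for every scale. The order $h$ is chosen in Step 3. Solve the program in Figure~\ref{program} to additive error $\alpha^2/4$. The solution $\nu$ does not depend on any predictor. Now fix a $\rho$-feasible $v$ with $\|v\|\le1$ and weights $w,\bar w$, and write $X=b-\ip v{y_i}$.

\emph{Step 1: $\nu$ covers the inliers of $v$.} Putting masses $w_i/N$ and $(\bar w_i-w_i)/N$ at $(i,\ip v{y_i})$ gives a feasible pair of measures. Indeed, their polynomials come from those in \eqref{F2} by the substitution $(u_0,u)\mapsto u_0v-u$, which has norm at most $\sqrt2$. Along the segment from our solution to this pair, the objective has second derivative at most $\alpha^{-2}$ in absolute value. Its initial slope is therefore at most $1$, since otherwise a step of $\alpha^2$ would gain $\alpha^2/2$. This says that $\E_i\frac{w_i+\alpha}{w_i'+\alpha}\le2$, and so $\E_i\,w_i1[w_i'<\alpha]\le4\alpha$.

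Let $\nu'$ be $\nu_1$ multiplied by $w_i/w_i'$ where $w'_i\ge\alpha$, and by zero elsewhere. Then $\nu'\le\nu_1/\alpha$, and the marginal of $\nu'$ on $i$ is at most $w_i/N$. Apply Markov's inequality to $(b-z_i)^2$ and to $(z_i-\ip v{y_i})^2$. By the choice of $\rho$, we get $\nu'(|X|>\beta\eta)\le\alpha$ for every scale. So the restriction of $\nu'$ to $|X|\le\beta\eta$ has marginal $w/N$, less a part of mass at most $5\alpha$. By Cauchy--Schwarz and \eqref{F2} with $j=2$, that part contributes at most $4C^2\sqrt{5\alpha}=\mu/2$ to \eqref{F1} in any direction. Hence
\begin{equation}\label{core}
\int_{|X|\le\beta\eta}y_iy_i^\top\,d\nu\succeq\lambda I.
\end{equation}

\emph{Step 2: a good scale.} The intervals $(\beta\eta,2\eta]$ are disjoint, and $\nu$ has mass at most $1$. So some scale has $\nu(\beta\eta<|X|\le2\eta)\le\beta^2$. For this scale let
\[G(u)=\int\theta_\eta(b-\ip u{y_i})\,y_i\,d\nu.\]
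The program gives $\int\ip{y_i}e^4d\nu\le(4C)^4$ for unit $e$. With H\"older's inequality and \eqref{core}, this yields
\begin{equation}\label{field}
\|G(v)\|\le K_1\beta\eta,\qquad-G'(v)\succeq(\lambda-K_1\beta)I,\qquad\|G'(u)-G'(v)\|\le K_1\|u-v\|/\eta.
\end{equation}
The first bound holds because $\theta_\eta(X)$ has $L^2(\nu)$ norm $O(\beta\eta)$. The second holds because $\theta_\eta'(X)$ is $1$ for $|X|\le\beta\eta$, is $0$ for $|X|>2\eta$, and is bounded on the remaining set of mass at most $\beta^2$. The third uses $|\theta_\eta''|=O(1/\eta)$. Thus $\|G(v)\|\le\lambda\tau'\eta/16$, and $-G'\succeq(\lambda/2)I$ on the ball $\mathcal B$ of radius $\tau'\eta$ around $v$.

\emph{Step 3: polynomial approximation.} For $\|u\|\le2$, the residual $Z=b-\ip u{y_i}$ has $\int Z^{2j}d\nu\le(5Cj)^{2j}$ for $1\le j\le h$. Put $a=1/(20C)$ and $c_h(s)=\sum_{j=0}^h(as)^{2j}/(2j)!$. Then $\int c_h(Z)\,d\nu\le\sum_j(e/8)^{2j}\le2$, whatever $h$ is.

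Fix $\varepsilon>0$. Apply Lemma~\ref{bernstein} to $\theta_\eta'$ with weight $\cosh(as/2)$, take the even part, and integrate from $0$. This gives an odd polynomial $p$ with
\[(p-\theta_\eta)^2(s)+(p'-\theta_\eta')^2(s)\le\varepsilon\cosh(as).\]
The left side grows polynomially, and $c_h$ increases to $\cosh(as)$ uniformly on compact sets. So for large $h$, the left side is at most $2\varepsilon c_h(s)$ on all of $\R$. Choose $h$ so that this holds, with $\deg p<2h$, for every scale.

Define $\tilde G$ like $G$, with $p$ in place of $\theta_\eta$. By Cauchy--Schwarz, $\|\tilde G-G\|$ and $\|\tilde G'-G'\|$ are at most $32C^2\sqrt\varepsilon$ on $\mathcal B$. Take $\varepsilon$ so that this is at most $\lambda\tau'\eta/16$. Then $-\tilde G$ is the gradient of a $\lambda/4$-strongly convex function on $\mathcal B$, and $\|\tilde G(v)\|\le\lambda\tau'\eta/8$. That gradient points outward on the boundary of $\mathcal B$, so the minimizer $\tilde v$ is interior. We conclude that
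\[\tilde G(\tilde v)=0,\qquad\|\tilde v-v\|\le\tau/2,\qquad-\tilde G'(\tilde v)\succeq(\lambda/4)I.\]

\emph{Step 4: a bounded system.} Write $p(s)=\sum_{j=1}^hp_js^{2j-1}$ and $U=(u_0,u)$, and define
\[R(U)=\sum_{j=1}^hp_j\,u_0^{2(h-j)}\int(bu_0-\ip{y_i}u)^{2j-1}y_i\,d\nu.\]
Let $M_j$ be the matrix that certifies the $j$th moment constraint. Projecting it onto the symmetric tensors does not increase its norm. Differentiating the identity that it certifies shows that the $j$th integral is the last $d$ coordinates of $-((U^{\otimes(j-1)})^\top\otimes I)M_jU^{\otimes j}$. Also $u_0^2=U^\top e_0e_0^\top U$. So after division by the constant $\sum_j|p_j|(2Cj)^{2j}$, the map $R$ is a $2h$-bounded system.

We have $R(1,\tilde v)=0$. By homogeneity, $R'(1,\tilde v)U=\tilde G'(\tilde v)(u-u_0\tilde v)$. If $U\perp(1,\tilde v)$, then $\|u-u_0\tilde v\|=\|U-u_0(1,\tilde v)\|\ge\|U\|$. Since $\|\tilde v\|\le2$, the unit vector along $(1,\tilde v)$ is a $\kappa$-regular zero for a constant $\kappa$.

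The procedure applies Theorem~\ref{zeros} with accuracy $\tau/100$ to the system of every scale, and maps each output $(u_0,u)$ with $u_0\ne0$ to $u/u_0$. If all these calls succeed, some output is within $\tau/2$ of $\tilde v$, and so within $\tau$ of $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{packing}]
Let $\pi=\mu^2/(90C^4)$, and choose $\rho_0\le\rho(1/10)$ with $16\rho_0^2/\mu\le\pi$. Take $v,v'$ in the set, at distance $\Delta\ge\sigma/\rho_0$. Let $w$ be the weights of $v'$, and let $Y_i=\ip{y_i}{v'-v}/\Delta$. Measure sets of examples by $w/N$.

By \eqref{F1}, $\E_i\,w_iY_i^21[|Y_i|\ge\sqrt\mu/2]\ge3\mu/4$. Since $\E_i\,w_iY_i^4\le16C^4$, Cauchy--Schwarz shows that $|Y_i|\ge\sqrt\mu/2$ on mass at least $3\pi$. By Markov's inequality, each of the events $|Y_i|>C/\sqrt\pi$ and $|z_i-\ip{v'}{y_i}|>\sqrt\mu\Delta/4$ has mass at most $\pi$. So at least $\pi N$ examples satisfy
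\[\frac{\sqrt\mu}4\,\Delta\le|z_i-\ip v{y_i}|\le\frac{2C}{\sqrt\pi}\,\Delta.\]
For fixed $v$, one example satisfies this for only $O(1)$ values of $\lfloor\log_2\Delta\rfloor$. Hence $\lfloor\log_2\|v'-v\|\rfloor$ takes at most $s=O(1)$ values as $v'$ ranges over the rest of the set. We say that $v$ sees at most $s$ distances.

Consider a finite subset with at least two points and diameter $\Delta$. Its points are $\rho(1/10)\Delta$-feasible. By Lemma~\ref{refine} with $\delta=1/2$, it splits into $\Lambda=d^{O(\log^5d)}$ pieces of diameter at most $\Delta/5$. Every point has another point of the subset at distance at least $\Delta/2$, so it sees strictly fewer distances within its own piece. By induction on the number of distances seen, the set has at most $\Lambda^s$ points.
\end{proof}

\section{Listing Regular Zeros}\label{zerosproof}

For matrices $T_1,\dots,T_D$ and $u\in\R^D$, write $T_u=\sum_iu_iT_i$. The symbol $\sum_{e\perp v}$ denotes a sum over an orthonormal basis of $v^\perp$.

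\begin{lemma}[Rounding]\label{rounding}
Fix $c,\tau\in(0,1)$. Let $T_1,\dots,T_D$ have at most $\Lambda\ge2$ rows and columns, with $\sum_iT_iT_i^\top\preceq I$. There is a randomized procedure, running in time $\mathrm{poly}(\Lambda,D)$, with the following property. If unit vectors $v,\psi$ satisfy
\[\|T_v\psi\|\ge c,\qquad\sum_{e\perp v}\|T_e\psi\|^2\le(c\tau/4)^2,\]
then the output is within $\tau$ of $v$ with probability at least $\Lambda^{-O(1/(c\tau)^4)}$.
\end{lemma}

\begin{proof}
Let $\Gamma=I+\sum_iT_i^\top T_i$ and $S_i=T_i\Gamma^{-1/2}$. Then $\sum_iS_i^\top S_i\preceq I$ and $\sum_iS_iS_i^\top\preceq I$. Let $\mathcal K$ be the set of vectors $(\tr\,Z^\top S_i)_{i\in[D]}$, where $Z$ ranges over matrices of nuclear norm at most $1$. This is a symmetric convex set with support function $g\mapsto\|S_g\|$. It lies in the unit ball, because $\|S_g\|\le\|g\|$.

Take $Z$ to be the outer product of the unit vectors along $T_v\psi$ and $\Gamma^{1/2}\psi$. This gives a point $v'\in\mathcal K$ with
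\[\ip{v'}u=\frac{\ip{T_v\psi}{T_u\psi}}{\|T_v\psi\|\,\|\Gamma^{1/2}\psi\|}\qquad\text{for all }u.\]
Since $\|\Gamma^{1/2}\psi\|^2\le3$, the number $a=\ip{v'}v$ is at least $c/2$. The second hypothesis gives $\|v'-av\|\le a\tau/4$.

Put $\varepsilon=c\tau/8$ and $\lambda=4\sqrt{2\ln(2\Lambda)}/\varepsilon^2$. The procedure draws a standard Gaussian $g$, computes the point $\hat u\in\mathcal K$ nearest to $g/\lambda$, and outputs $\hat u/\|\hat u\|$.

Suppose first that $g=\lambda v'+g'$ with $g'$ standard Gaussian. Then $\|\hat u-v'\|^2\le\ip{g'/\lambda}{\hat u-v'}\le2\|S_{g'}\|/\lambda$. By Lemma~\ref{khintchine}, this is at most $\varepsilon^2$ with probability at least $1/2$. In that case $\|\hat u-av\|\le a\tau/2$, and the output is within $\tau$ of $v$. The density of the shifted Gaussian relative to the standard one has second moment at most $e^{\lambda^2}$. By Cauchy--Schwarz, a standard $g$ succeeds with probability at least $e^{-\lambda^2}/4$.
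\end{proof}

For the rest of this appendix, $K$ and the constants in $O(\cdot)$ depend only on $h$ and $\kappa$, except in the final running time. The value of $K$ may change from line to line.

Let $\Sym^\ell$ be the symmetric subspace of $(\R^D)^{\otimes\ell}$, with projection $\Pi_\ell$. Put $\ell'=\ell-q+p$, and define
\[L=\sqrt\ell\,(\Pi_{\ell'}\otimes I_M)(I^{\otimes(\ell-q)}\otimes A):\ \Sym^\ell\to\Sym^{\ell'}\otimes\R^M.\]
Let $\gamma=1/(2\kappa^2)$. A \emph{threshold} is a multiple $E$ of $\gamma/8$ in $(0,h^2+1]$. For each threshold, take $f$ from Lemma~\ref{cutoff} with $a=\sqrt E$ and $b=\sqrt{E+\gamma/8}$. Define
\[F=f\big((L^\top L)^{1/2}\big),\qquad T_u\psi=F\,\Pi_\ell(\psi\otimes u)\quad\text{for }\psi\in\Sym^{\ell-1}.\]
These matrices satisfy $\sum_iT_iT_i^\top=F^2\preceq I$, and they can be computed in time $D^{O(\ell)}$.

\begin{lemma}[Filtering]\label{filter}
There are $c,K>0$ such that the following holds for $\ell\ge K\log^5D$. For every $\kappa$-regular zero $v$, there are a threshold and a unit vector $\psi$ with $\|T_v\psi\|\ge c$ and $\sum_{e\perp v}\|T_e\psi\|^2\le K/\ell$.
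\end{lemma}

\begin{proof}[Proof of Theorem~\ref{zeros}]
The second derivative of $R$ is bounded by $h^2$ on the unit ball. By Taylor's theorem, distinct $\kappa$-regular zeros are at distance at least $1/K$. We may assume that $\tau$ is less than half of this distance. Take $\ell=\Theta(\log^5D)$, large enough that Lemma~\ref{filter} gives the hypotheses of Lemma~\ref{rounding}.

One trial picks a random threshold and runs the rounding procedure. For each regular zero, the trial lands within $\tau$ of it with probability at least $\pi=D^{-O(\ell)}$. These events are disjoint, so there are at most $1/\pi$ regular zeros. Hence $\lceil\pi^{-1}\ln(1/(\pi\delta))\rceil$ trials find them all with probability $1-\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{filter}}

Fix $v$, and extend it to an orthonormal basis $v,e_1,\dots,e_{D-1}$. On symmetric tensors, define the creation operator $a_u^\dagger\phi=\sqrt{j+1}\,\Pi_{j+1}(\phi\otimes u)$ for $\phi\in\Sym^j$, and let $a_u$ be its adjoint. Write $a_i=a_{e_i}$.

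The space $\Sym^\ell$ has an orthonormal basis indexed by the multiplicities of the basis vectors. Forgetting the multiplicity of $v$ embeds it isometrically in $\mathcal F=\bigoplus_{j\ge0}\Sym^j(v^\perp)$. We make this identification for $\ell$, $\ell-1$ and $\ell'$. Let $\N=\sum_ia_i^\dagger a_i$, which equals $j$ on the $j$th summand. We will use that an operator that changes $\N$ by at most $h$ has norm at most $2h+1$ times the largest norm of its blocks between summands.

Let $J$ be the restriction of $R'(v)$ to $v^\perp$. Its singular values lie in $[1/\kappa,h]$. Write $J=J_1+J_2$, where $J_1$ comes from differentiating $u^{\otimes q}$ and $J_2$ from differentiating $u^{\otimes p}$. Each of the $p$ summands of $J_2$ is a block of entries of the vector $Av^{\otimes q}$. Therefore
\begin{equation}\label{hs}
\|J_2\|_F\le h.
\end{equation}
This Frobenius bound makes the estimates below independent of $D$. Define
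\[L_1=\sum_i\big(a_i\otimes J_1e_i+a_i^\dagger\otimes J_2e_i\big),\]
an operator from $\mathcal F$ to $\mathcal F\otimes\R^M$.

\begin{lemma}[Linearization]\label{linear}
Both $L$ and $L_1$ change $\N$ by at most $h$ and have norm $O(\sqrt{j+1})$ on $\{\N=j\}$. For $1\le m\le\ell/2$, the difference $L-L_1$ has norm $O(m/\sqrt\ell)$ on $\{\N\le m\}$.
\end{lemma}

\begin{proof}
With $(\ell)_q$ denoting the falling factorial,
\[L=\Big(\frac\ell{(\ell)_q(\ell')_p}\Big)^{1/2}\sum_{\alpha,\beta}a_{\alpha_1}^\dagger\cdots a_{\alpha_p}^\dagger a_{\beta_1}\cdots a_{\beta_q}\otimes A_{\alpha\beta},\]
where the indices run over our basis and $A_{\alpha\beta}\in\R^M$. Group the terms according to which positions carry the index $v$.

Consider a group in which $k$ positions do not carry $v$, acting on $\{\N=j\}$. The operators $a_v,a_v^\dagger$ contribute a scalar. The others apply a submatrix of $A$ and symmetrize, with a factor at most $(j+h)^{k/2}$. So the group has norm $O(\ell^{(1-k)/2}(j+1)^{k/2})$.

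The group with $k=0$ vanishes because $R(v)=0$. For $j\le\ell/2$, the groups with $k=1$ are the two parts of $L_1$, each multiplied by $1+O((j+1)/\ell)$. The groups with $k\ge2$ have norm $O((j+1)/\sqrt\ell)$, which is also $O(\sqrt{j+1})$. The bound for $L_1$ follows in the same way as the bound for $k=1$.
\end{proof}

We next diagonalize $H=L_1^\top L_1$. Identify the complexification of $\mathcal F$ with $L^2(\R^{D-1})$ through Hermite functions. Then $a_i=(Q_i+\mathrm iP_i)/\sqrt2$, where $Q_i$ is multiplication by the $i$th coordinate and $P_i=-\mathrm i\partial_i$. With $\tilde J=J-2J_2$, we have
\[L_1=(JQ+\mathrm i\tilde JP)/\sqrt2,\qquad H=\tfrac12\big(\|JQ\|^2+\|\tilde JP\|^2-\tr\,J^\top\tilde J\big).\]
Let $V=(J^\top J)^{1/2}$. Let $\omega_i$ be the singular values of $\tilde JV$, and let the orthogonal matrix $U$ hold its right singular vectors. The linear change of variables $Q'=U^\top VQ$ has $P'=U^\top V^{-1}P$, and gives
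\begin{equation}\label{osc}
H=E_0+\sum_i\tfrac12\big(Q_i'^2+\omega_i^2P_i'^2-\omega_i\big)
\end{equation}
for a number $E_0$. The summands act on separate variables, and the spectrum of each has infimum zero. If $\omega_i>0$, the $i$th summand is a harmonic oscillator with simple eigenvalues $0,\omega_i,2\omega_i,\dots$. So $E_0$ is the bottom of the spectrum of $H$. Since $H\succeq0$ and $H$ has expectation $\|J_2\|_F^2$ on $\{\N=0\}$, we get $0\le E_0\le h^2$.

Regularity concerns only real directions, so some $\omega_i$ may vanish. Call $i$ \emph{soft} if $\omega_i<\gamma$. The singular values of $JV$ are at least $2\gamma$, and $\|2J_2V\|_F\le2h^2$ by \eqref{hs}. So the number of soft indices is at most $r=\lceil4h^4/\gamma^2\rceil$, a constant.

\begin{lemma}[Few Vectors of Low Energy]\label{few}
For $m\ge1$, a subspace of $\{\N\le m\}$ on which $\|L_1\phi\|^2\le(E_0+\gamma/2)\|\phi\|^2$ has dimension at most $(Km)^r$.
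\end{lemma}

\begin{proof}
Complexify the subspace, and let $\phi$ be a unit vector in it. Let $\Pi'$ project onto the common kernel of the summands of \eqref{osc} that are not soft. Each of these has gap at least $\gamma$, so $\|(I-\Pi')\phi\|^2\le1/2$.

Let $\N'=\sum_{i\text{ soft}}\frac12(Q_i'^2+P_i'^2-1)$. Each $Q_i'$ and $P_i'$ is a linear combination of the $Q_j$ or the $P_j$, with coefficient vector of norm $O(1)$. So $\ip\phi{\N'\phi}\le Km$. The projection $\Pi''$ onto $\{\N'\le4Km\}$ therefore has $\|(I-\Pi'')\phi\|^2\le1/4$.

The two projections commute, so $\Pi'\Pi''\phi\ne0$. Thus $\Pi'\Pi''$ is injective on the subspace. Its rank is at most $(4Km+1)^r$.
\end{proof}

\begin{lemma}[One Vector of Low Energy]\label{one}
There are $m_0=O(1)$ and a real unit vector $\psi\in\{\N\le m_0\}$ with $\|L_1\psi\|^2\le E_0+\gamma/20$.
\end{lemma}

\begin{proof}
Let $\tilde\omega_i=\max\{\omega_i,\gamma/(16r)\}$, and let $\psi_0$ be the unit vector proportional to the function $\exp(-\sum_iQ_i'^2/(2\tilde\omega_i))$. It is the ground state of the oscillators with frequencies $\tilde\omega_i$. Hence
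\[\|L_1\psi_0\|^2\le E_0+\tfrac12\sum_i(\tilde\omega_i-\omega_i)\le E_0+\gamma/32.\]
In $\psi_0$, the second moment matrix of $P'$ is $\mathrm{diag}(1/(2\tilde\omega_i))$. So the second moment matrix of $P$ has operator norm $O(1)$, and \eqref{hs} gives $\|J_2P\psi_0\|=O(1)$. Since $Ja=L_1+\sqrt2\,\mathrm iJ_2P$,
\[\ip{\psi_0}{\N\psi_0}=\sum_i\|a_i\psi_0\|^2\le\kappa^2\|Ja\psi_0\|^2=O(1).\]
Let $\chi$ equal $1$ on $[0,m_0/2]$, equal $0$ on $[m_0,\infty)$, and be linear in between. Markov's inequality gives $\|\chi(\N)\psi_0\|^2\ge1-O(1/m_0)$. By Lemma~\ref{linear}, $\|L_1\chi(\N)-\chi(\N)L_1\|=O(1/\sqrt{m_0})$. For a large constant $m_0$, the normalization of $\chi(\N)\psi_0$ is the required vector.
\end{proof}

Fix a threshold $E\in[E_0+\gamma/8,\,E_0+\gamma/4]$, and the corresponding $f$ and $F$.

\begin{lemma}[Low Rank Approximation of the Filter]\label{lowrank}
For $m_0<m\le\sqrt\ell/K$, the restriction of $F$ to $\{\N\le m_0+1\}$ is within $Ke^{-m^{2/5}/K}$, in operator norm, of a map of rank at most $(Km)^r$.
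\end{lemma}

\begin{proof}
Let $L_{(m)}=L\cdot1[\N\le m]$ and $F_m=f((L_{(m)}^\top L_{(m)})^{1/2})$. The subspace $\{\N\le m\}$ is invariant under $F_m$. Its image under $F_m$ is spanned by eigenvectors of $L_{(m)}^\top L_{(m)}$ with eigenvalues at most $E+\gamma/8\le E_0+3\gamma/8$. By Lemma~\ref{linear}, a unit vector $\phi$ in this image has
\[\|L_1\phi\|\le\sqrt{E_0+3\gamma/8}+O(m/\sqrt\ell)\le\sqrt{E_0+\gamma/2}.\]
So the image has dimension at most $(Km)^r$, by Lemma~\ref{few}.

It remains to compare $F$ with $F_m$. Let
\[\mathcal D=\begin{pmatrix}0&L^\top\\L&0\end{pmatrix},\qquad W=\exp\big(\sqrt{\N+1}\big),\]
and define $\mathcal D_m$ from $L_{(m)}$ in the same way. These are finite matrices. Since $f$ is even, $F$ and $F_m$ are the upper left blocks of $f(\mathcal D)$ and $f(\mathcal D_m)$.

A block of $\mathcal D$ acting on $\{\N=j\}$ has norm $O(\sqrt{j+1})$. Conjugation by $W$ multiplies it by $1+O(1/\sqrt{j+1})$. Hence $\|W\mathcal DW^{-1}-\mathcal D\|\le K_0$ for a constant $K_0\geq1$. As $\mathcal D$ is symmetric, it follows that $\|We^{\mathrm is\mathcal D}W^{-1}\|\le e^{K_0|s|}$ for real $s$. Also, $\mathcal D-\mathcal D_m$ vanishes on $\{\N\le m-h\}$, so $\|(\mathcal D-\mathcal D_m)W^{-1}\|\le Ke^{-\sqrt m/2}$.

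For a unit vector $\phi\in\{\N\le m_0+1\}$ we have $\|W\phi\|=O(1)$. Duhamel's formula now gives
\[\|(e^{\mathrm is\mathcal D}-e^{\mathrm is\mathcal D_m})\phi\|\le\Big|\int_0^s\|(\mathcal D-\mathcal D_m)e^{\mathrm is'\mathcal D}\phi\|\,ds'\Big|\le Ke^{K_0|s|-\sqrt m/2}.\]
Write $f(\mathcal D)=\frac1{2\pi}\int\hat f(s)e^{\mathrm is\mathcal D}ds$, and likewise for $\mathcal D_m$. Use the last bound for $|s|\le\sqrt m/(4K_0)$, and the decay of $\hat f$ for larger $|s|$. This gives $\|(F-F_m)\phi\|\le Ke^{-m^{2/5}/K}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{filter}]
Regard the vector $\psi$ of Lemma~\ref{one} as an element of $\Sym^{\ell-1}$. Under our identifications,
\[T_v\psi=F\sqrt{1-\N/\ell}\;\psi,\qquad T_e\psi=Fa_e^\dagger\psi/\sqrt\ell\quad(e\perp v).\]
For large $\ell$, Lemma~\ref{linear} gives $\|L\psi\|^2\le E_0+\gamma/16\le E-\gamma/16$. By Markov's inequality, $\psi$ has squared norm at least $\gamma/(16E)$ on the eigenspaces of $L^\top L$ with eigenvalue at most $E$. There $F$ is the identity. So $\|T_v\psi\|\ge\sqrt{\gamma/(16E)}-m_0/\ell\ge c$.

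Now consider the map $X:e\mapsto Fa_e^\dagger\psi$ on $v^\perp$. The map $e\mapsto a_e^\dagger\psi$ has norm at most $\sqrt{m_0+1}$ and range in $\{\N\le m_0+1\}$. So $\|X\|=O(1)$. By Lemma~\ref{lowrank}, for every integer $m$ with $m_0<m\le\sqrt\ell/K$, all but $(Km)^r$ singular values of $X$ are at most $Ke^{-m^{2/5}/K}$. Therefore
\[\|X\|_F^2\le O(1)+\sum_{m>m_0}(K(m+1))^rK^2e^{-2m^{2/5}/K}+D\cdot Ke^{-\ell^{1/5}/K}.\]
The series converges to a constant, and the last term is $O(1)$ when $\ell$ is a large multiple of $\log^5D$ or more. Thus $\sum_{e\perp v}\|T_e\psi\|^2=\|X\|_F^2/\ell=O(1/\ell)$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{lowerproof}

Let $d=2^s$ with $s$ even. Index the coordinates of $\R^d$ by $\F_{2^s}\cong\F_2^s$. Let $q$ be the random quadratic polynomial
\[q(\xi)=c+\sum_{i=0}^{2h-1}\mathrm{Tr}\big(\lambda_i\xi^{2^i+1}\big),\]
where $c\in\F_2$ and $\lambda_i\in\F_{2^s}$ are uniform and independent. There are $2d^{2h}$ outcomes. Let $y_q=((-1)^{q(\xi)})_\xi$.

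\begin{lemma}[Moments]\label{moments}
The coordinates of $y_q$ are $4$-wise independent uniform signs, and $\spn{\E\ip{y_q}u^{2j}}\le2^{j^2}$ for $j\le h$.
\end{lemma}

\begin{proof}
Odd moments vanish because of $c$. The expectation of $\prod_{l=1}^{2j}(-1)^{q(\xi_l)}$ is $1$ if $\sum_l\xi_l\xi_l^{2^i}=0$ for all $i<2h$, and is $0$ otherwise. We claim that this condition is equivalent to $\sum_l\xi_l\otimes\xi_l=0$ over $\F_2$.

Write that tensor as $\sum_{l=1}^k\alpha_l\otimes\beta_l$, with $k\le2j$ and with the $\beta_l$ linearly independent over $\F_2$. By bilinearity, the condition reads $\sum_l\alpha_l\beta_l^{2^i}=0$ for $i<2h$. The Moore matrix $(\beta_l^{2^i})_{0\le i<k,\,l\le k}$ is invertible, so this holds exactly when every $\alpha_l$ is zero. This proves the claim.

The claim says that the $s\times2j$ matrix with columns $\xi_l$ has self-orthogonal row space. Equivalently, its rows lie in some self-dual binary code of length $2j$. For $j\le2$ these codes are the pairings, which gives $4$-wise independence.

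There are $\prod_{i=1}^{j-1}(2^i+1)\le2^{j^2}$ self-dual codes \citep[Chapter 19]{MS77}. Assign each contributing tuple to one code that contains its rows. Each code has an information set $I$ of size $j$, and by self-duality the complement of $I$ is an information set too. Among the tuples assigned to one code, $(\xi_l)_{l\in I}$ and $(\xi_l)_{l\notin I}$ therefore determine each other. So the sum of their monomials is represented by a partial permutation matrix, and has spectral norm at most $1$.
\end{proof}

For $\alpha\in\F_2^{\binom s2}$, let $f_\alpha(\xi)=\sum_{i<j}\alpha_{ij}\xi^{(i)}\xi^{(j)}$, where $\xi^{(i)}$ are the bits of $\xi$. Let $v_\alpha=((-1)^{f_\alpha(\xi)})_\xi/\sqrt d$. Let $\mathcal E_\alpha$ be the event that the alternating bilinear form associated with $q+f_\alpha$ is nondegenerate.

\begin{lemma}[Inliers]\label{inliers}
We have $\Pr[\mathcal E_\alpha]\ge1/3$. Conditioned on $\mathcal E_\alpha$, we have $\ip{y_q}{v_\alpha}=\pm1$, the vector $y_q$ has mean zero and identity covariance, and $\mathrm{Var}(y_q^\top Qy_q)\le6\|Q\|_F^2$.
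\end{lemma}

\begin{proof}
The coefficient $\lambda_1$ contributes $\mathrm{Tr}(\lambda_1(\xi^2\zeta+\xi\zeta^2))$ to the bilinear form. For $\zeta\ne0$, the map $\xi\mapsto\xi^2\zeta+\xi\zeta^2$ has kernel $\{0,\zeta\}$, so its image has codimension $1$. Given the other coefficients, at most two values of $\lambda_1$ therefore put $\zeta$ in the radical. So the expected number of nonzero vectors in the radical is less than $2$. The radical has even dimension, so if it is nonzero it has at least three nonzero vectors. Hence $\Pr[\mathcal E_\alpha]\ge1/3$.

On $\mathcal E_\alpha$, the Gauss sum $\sum_\xi(-1)^{q(\xi)+f_\alpha(\xi)}$ equals $\pm\sqrt d$. The event does not depend on $c$ or $\lambda_0$, which add a uniformly random affine function. This gives the mean and the covariance. Finally, $4$-wise independence gives $\E(y_q^\top Qy_q-\tr\,Q)^2\le2\|Q\|_F^2$, and conditioning costs a factor of at most $3$.
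\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
(a) Take the examples $(y_q,b)$ for all $q$ and $b=\pm1$. Give each example its own attribute, which is true only on that example, so that every subset is a $1$-DNF. Lemma~\ref{moments} gives \eqref{lognormal}. By Lemma~\ref{inliers}, each $v_\alpha$ fits a subset of probability at least $1/6$ with the stated properties. A nonzero quadratic polynomial equals $1$ on at least a quarter of $\F_2^s$. So the $2^{\binom s2}$ vectors $v_\alpha$ have pairwise distances at least $1$.

(b) Choose $r$ with $(1-\varepsilon_0)^r\le\gamma/12$, and let $\mu=7^{-r}/6$. Given a formula from Lemma~\ref{pcp}, let $s=O(\sqrt S)$ be the least even number with $\binom s2\ge3S$. Identify the variables with distinct points of Hamming weight two in $\F_2^s$. An assignment then gives a vector $\alpha$, padded with zeros, and $f_\alpha$ takes the assigned value at each variable.

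Create a \emph{group} for each choice of $q$, a sign $b$, an $r$-tuple of clauses, and one of the seven satisfying local assignments for each of these clauses. Give each group its own attribute. A group contains $6r$ examples. For each of its $3r$ occurrences of a variable $\xi$, with local value $a$, it contains the two examples
\[(y,z)=\big(y_q+\varsigma e_\xi,\ b+\varsigma(-1)^a/\sqrt d\big),\qquad\varsigma=\pm1.\]
In a random example, $q$, $\xi$ and $\varsigma$ are independent. The binomial expansion and Lemma~\ref{moments} give $\spn{\E\ip yu^{2j}}\le2^{2j}2^{j^2}$, so \eqref{lognormal} holds.

Suppose $\alpha$ satisfies the formula. Select the groups for which $\mathcal E_\alpha$ holds, $b=\ip{y_q}{v_\alpha}$, and all local assignments agree with $\alpha$. They have probability at least $\mu$, and $v_\alpha$ fits them exactly. On these groups $q$, $\xi$ and $\varsigma$ are still independent. So $y$ has mean zero and covariance $I+\E e_\xi e_\xi^\top$, which lies between $I$ and $2I$. For symmetric $Q$,
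\[y^\top Qy=y_q^\top Qy_q+2\varsigma y_q^\top Qe_\xi+Q_{\xi\xi}.\]
The three summands have standard deviations at most $\sqrt6$, $2$ and $1$ times $\|Q\|_F$. Since $(\sqrt6+3)^2<30$, the variance is bounded.

Suppose instead that every assignment violates an $\varepsilon_0$ fraction of the clauses. Given any $v\in\R^d$, assign $0$ to the variable $\xi$ if $v_\xi>0$, and $1$ otherwise. The groups whose local assignments all agree with this assignment have probability at most $((1-\varepsilon_0)/7)^r\le\gamma\mu/2$. Every other group has an occurrence with $|v_\xi-(-1)^a/\sqrt d|\ge1/\sqrt d$. The two examples of that occurrence have mean squared residual at least $1/d$, so the group has loss at least $1/(3rd)$. Any condition is a union of groups. If it has probability at least $\gamma\mu$, its loss is therefore at least $1/(6rd)$.

The instance has size $N=2^{O(\sqrt S)}$ and is built in time $\mathrm{poly}(N)$. An algorithm running in time $N^{O((\log N)^a)}$ with $0\le a<1$ would decide the gap problem in time $2^{O(S^{(1+a)/2})}$, contrary to Lemma~\ref{pcp}.
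\end{proof}

\end{document}
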